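\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}
\title{\bf On weak and strong popularity with few voters: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kraiczy, Cseh and Manlove compared two notions of a popular ranking for voters who submit strict rankings of all candidates and judge outcomes by the Kendall distance. A ranking is weakly popular if no other ranking is preferred to it by more than half of the voters, and strongly popular if it loses no pairwise vote when indifferent voters are left out. They proved that the two notions coincide for at most five voters and, with the help of a computer, that they can differ for six.

We give a short, self-contained proof of this theorem. The equivalence follows from one inequality: if the notions differ on a profile of $n$ voters, then $n\le 3\lfloor n/2\rfloor-3$. For six voters we give an example with four candidates that is checked by hand in a few lines. The inequality also excludes seven voters, and we show that every value of $n$ it allows does occur.
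\end{abstract}

\begin{keyword}
popular ranking \sep majority rule \sep Kendall distance \sep preference aggregation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Suppose that the rankings of several voters have been merged into a single ranking $\pi$. Can $\pi$ be voted down in favour of another ranking? Van Zuylen, Schalekamp and Williamson~\cite{VSW14} studied this question for voters who, given two rankings, choose the one at smaller Kendall distance~\cite{Ken38} from their own.

The answer depends on how we count the voters who are equally far from both rankings. In~\cite{VSW14}, a challenger needs the votes of more than half of the whole electorate, and a ranking that survives every such challenge is now called \emph{weakly popular}. Kraiczy, Cseh and Manlove~\cite{KCM23} let the indifferent voters abstain, as is customary for popular matchings~\cite{AIKM07}. A challenger then only needs more votes than $\pi$, and a ranking that still survives is \emph{strongly popular}. Their main structural theorem says that the two notions coincide for at most five voters, but not for six.

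\subsection{Our contribution}

We give a simpler proof of both halves of this theorem. No result from the literature is assumed.
\begin{enumerate}
\item If a profile of $n$ voters has a ranking that is weakly but not strongly popular, then $n\le 3\lfloor n/2\rfloor-3$. Hence the two notions coincide for $n\le 5$, and also for $n=7$ (Theorem~\ref{th:main}). The proof adds two bounds, each obtained by exchanging one pair of candidates.
\item One of these two moves also yields the sufficient condition of~\cite{KCM23} for any number of voters: a simple majority against $\pi$ can be turned into an absolute one in polynomial time, provided that the abstaining voters have an acyclic majority graph (Theorem~\ref{th:acyclic}).
\item We separate the two notions with six voters and four candidates, without using a computer (Theorem~\ref{th:six}).
\item With one further example, we show that a separating profile of $n$ voters exists if and only if $n=6$ or $n\ge 8$ (Theorem~\ref{th:all}). This settles the third open problem of~\cite[Section~6]{KCM23}, which asks for such a profile for every $n>5$.
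\end{enumerate}

\subsection{Related literature}

The only earlier proof that we know of is the one in~\cite[Section~3]{KCM23}. It first establishes the acyclicity condition, through four claims that include a double count. The five-voter statement is then split into two cases. One case applies the acyclicity condition. The other uses that weakly popular rankings are topologically sorted~\cite{VSW14} and are therefore Kemeny consensuses~\cite{Kem59}. The six-voter example has nine candidates. A lemma on ordered partitions reduces its verification to $216$ rankings, which are examined by a program.

We borrow three ideas. Exchanging two candidates of $\pi$ (Lemma~\ref{le:exchange}) comes from the proof of~\cite[Lemma~2]{VSW14}. The parity argument of Lemma~\ref{le:swap} and the device of adding two voters in Theorem~\ref{th:all} come from~\cite{KCM23}.

The simplification has two sources. First, for five voters it is enough to win over a \emph{single} abstaining voter, which can always be done. The acyclicity condition is therefore not needed, and our proof of Theorem~\ref{th:main} uses neither majority graphs nor Kemeny consensuses. Second, our example is chosen so that any successful challenger would have to order three candidates cyclically, which replaces the enumeration. The case of seven voters comes at no extra cost, from averaging only over the voters who do not oppose the challenger. Our proof of Theorem~\ref{th:acyclic} stays closer to the original, and is included so that this part of the equivalence result is covered too.

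The paper~\cite{KCM23} also has complexity results, which we do not revisit. It links popularity to the Kemeny consensus problem for three voters, which Peters~\cite{Pet26} and Madarasi~\cite{Mad26} have since shown to be NP-hard.

\subsection{Structure of the paper}

Section~\ref{se:prelim} fixes the notation. Section~\ref{se:equiv} proves the equivalence results, and Section~\ref{se:diff} separates the two notions. Section~\ref{se:summary} lists two remaining questions. The example with nine voters, which is not needed for the theorem of~\cite{KCM23}, is in~\ref{app:nine}.

\section{Preliminaries}
\label{se:prelim}

We recall the two popularity notions in Section~\ref{se:defs}, and express the vote against a fixed ranking in terms of inversions in Section~\ref{se:inv}.

\subsection{Rankings and popularity}
\label{se:defs}

There are $m$ candidates and $n\ge1$ voters. A \emph{ranking} is a strict total order of the candidates, written from best to worst. A \emph{profile} assigns a ranking $\pi_v$ to each voter $v$. The \emph{Kendall distance} $K(\pi,\sigma)$ counts the pairs of candidates that $\pi$ and $\sigma$ order differently. Voter $v$ \emph{prefers} $\sigma$ to $\pi$ if $K(\pi_v,\sigma)<K(\pi_v,\pi)$.

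\begin{definition}
A ranking $\pi$ is \emph{weakly popular} if no ranking is preferred to $\pi$ by more than $n/2$ voters. It is \emph{strongly popular} if there is no ranking $\sigma$ such that more voters prefer $\sigma$ to $\pi$ than prefer $\pi$ to $\sigma$.
\end{definition}

Clearly, strong popularity implies weak popularity.

A \emph{swap} exchanges two consecutive candidates of a ranking. If $\rho\ne\sigma$, then $\rho$ reverses some two candidates that are consecutive in $\sigma$. We call the swap of such a pair in $\sigma$ a \emph{swap towards} $\rho$.

\subsection{Inversions and supporters}
\label{se:inv}

From now on, $\pi$ is the ranking whose popularity is in question, and we name the candidates so that $\pi=12\cdots m$. For $a<b$, the pair $ab$ is an \emph{inversion} of a ranking $\tau$ if $\tau$ places $b$ above $a$. Let $I(\tau)$ be the set of inversions of $\tau$, and let $I_v=I(\pi_v)$. For $a<b<c$, transitivity gives
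\begin{equation}\label{eq:trans}
ac\in I(\tau)\ \Longrightarrow\ ab\in I(\tau)\ \text{ or }\ bc\in I(\tau).
\end{equation}

The rankings $\pi$ and $\tau$ differ exactly on $I(\tau)$. So the \emph{gain} of voter $v$ from replacing $\pi$ by $\tau$ is
\begin{equation}\label{eq:gain}
g_v(\tau):=K(\pi_v,\pi)-K(\pi_v,\tau)=|I(\tau)\cap I_v|-|I(\tau)\setminus I_v|.
\end{equation}
We call $v$ a \emph{supporter}, an \emph{abstainer} or an \emph{opponent} of $\tau$ if this gain is positive, zero or negative, respectively. In words, $v$ supports $\tau$ if she shares more than half of its inversions, and abstains if she shares exactly half of them.

\section{Equivalence of weak and strong popularity}
\label{se:equiv}

In Section~\ref{se:moves} we describe two ways of turning a challenger $\sigma$ into a new one. We combine them in Section~\ref{se:five} to prove the equivalence for few voters. In Section~\ref{se:acyclic} we derive the acyclicity condition from the second one.

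\subsection{Two ways of gathering supporters}
\label{se:moves}

\begin{lemma}\label{le:exchange}
If $\sigma$ has $s\ge1$ supporters and $t$ abstainers, then some ranking has more than $(s+t)/2$ supporters.
\end{lemma}

\begin{proof}
Each of these $s+t$ voters shares at least half of the inversions of $\sigma$, and at least one shares more than half. By averaging, some inversion $ac$ is shared by more than $(s+t)/2$ of them. Let $\tau$ be obtained from $\pi$ by exchanging $a$ and $c$. Its inversions are $ac$ and, for each $b$ with $a<b<c$, the two pairs $ab$ and $bc$. By~\eqref{eq:trans}, a voter who shares $ac$ also shares one of these two pairs for every $b$, so she supports $\tau$.
\end{proof}

\begin{lemma}\label{le:swap}
Suppose that $\sigma$ has an abstainer, and let $\tau$ be obtained from $\sigma$ by a swap. Then $\tau$ is supported by every supporter of $\sigma$, and by every abstainer of $\sigma$ who agrees with $\tau$ on the swapped pair.
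\end{lemma}

\begin{proof}
By~\eqref{eq:gain}, all gains $g_v(\sigma)$ have the parity of $|I(\sigma)|$. One of them is zero, so the positive ones are at least $2$. The swap adds $1$ to the gain of each voter who agrees with $\tau$ on the swapped pair, and subtracts $1$ from the other gains.
\end{proof}

\subsection{At most five voters, or seven}
\label{se:five}

\begin{theorem}\label{th:main}
If a profile of $n$ voters has a ranking that is weakly but not strongly popular, then $n\le 3\lfloor n/2\rfloor-3$. In particular, weak and strong popularity coincide if $n\le5$ or $n=7$.
\end{theorem}

\begin{proof}
Let $\pi$ be such a ranking and let $h=\lfloor n/2\rfloor$. Then no ranking has more than $h$ supporters, but some ranking $\sigma\neq\pi$ has $s$ supporters, $r<s$ opponents and $t$ abstainers. Lemma~\ref{le:exchange} gives $s+t\le 2h-1$.

There is an abstainer $u$, since otherwise $s>n/2$. We have $\pi_u\ne\sigma$, since otherwise $u$ would support $\sigma$. By Lemma~\ref{le:swap}, a swap in $\sigma$ towards $\pi_u$ keeps all $s$ supporters and wins over $u$. Hence $s+1\le h$, and so $r\le h-2$. Adding the two bounds, we obtain
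\[
n=(s+t)+r\le(2h-1)+(h-2)=3h-3 .
\]
This means that $n\ge6$ if $n$ is even, and $n\ge9$ if $n$ is odd.
\end{proof}

\subsection{Abstainers with an acyclic majority graph}
\label{se:acyclic}

The \emph{majority graph} of a set $A$ of voters has an arc from candidate $a$ to candidate $b$ if more than half of $A$ place $a$ above $b$. A ranking is \emph{topologically sorted} for $A$ if it respects all arcs, that is, if at least half of $A$ agree with it on each pair. Such a ranking exists whenever the graph is acyclic. The following result is from~\cite[Section~3.3]{KCM23}.

\begin{theorem}\label{th:acyclic}
Suppose that $\sigma$ has more supporters than opponents, and that its abstainers have an acyclic majority graph. Then a ranking with more than $n/2$ supporters exists and can be found in polynomial time. Consequently, if $\pi$ is weakly popular and the abstainers of every ranking have an acyclic majority graph, then $\pi$ is strongly popular.
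\end{theorem}

\begin{proof}
Let $s$ be the number of supporters of $\sigma$, and let $A$ be its set of abstainers, so that $s+|A|/2>n/2$. If $A$ is empty, we take $\sigma$ itself.

Otherwise, choose a ranking $\rho\neq\sigma$ that is topologically sorted for $A$. This is possible even if $\sigma$ is topologically sorted for $A$. In that case each inversion of $\sigma$ is shared by at least half of $A$, while each voter in $A$ shares exactly half of these inversions. So $A$ is evenly split on every inversion of $\sigma$, and we can take $\rho=\pi$.

By Lemma~\ref{le:swap}, a swap in $\sigma$ towards $\rho$ gives a ranking with at least $s+|A|/2$ supporters. To find it, we try all $m-1$ swaps.
\end{proof}

\section{Difference between weak and strong popularity}
\label{se:diff}

We separate the two notions for six voters in Section~\ref{se:six}, which completes the proof of the theorem of~\cite{KCM23}. Larger profiles are treated in Section~\ref{se:all}.

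\subsection{Six voters}
\label{se:six}

The next lemma lets us check our examples by looking at two voters at a time.

\begin{lemma}\label{le:two}
If voters $u$ and $v$ both support $\tau$, then $I(\tau)$ contains a pair from $I_u\cap I_v$. If moreover $|I_u\cap I_v|=1$, then $I(\tau)\subseteq I_u\cup I_v$.
\end{lemma}

\begin{proof}
Both statements follow from~\eqref{eq:gain}, which gives
\[
1\le\frac{g_u(\tau)+g_v(\tau)}{2}=|I(\tau)\cap I_u\cap I_v|-|I(\tau)\setminus(I_u\cup I_v)|.\qedhere
\]
\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{cclr}
\toprule
voter $v$ & $\pi_v$ & $I_v$ & $g_v(\sigma)$\\
\midrule
$x_1$ & $4123$ & $14,24,34$ & $0$\\
$x_2$ & $1342$ & $23,24$ & $0$\\
$x_3$ & $2341$ & $12,13,14$ & $0$\\
$y_1$ & $3241$ & $12,13,14,23$ & $2$\\
$y_2$ & $3142$ & $13,23,24$ & $2$\\
$z$ & $1234$ & none & $-4$\\
\bottomrule
\end{tabular}
\caption{A profile of six voters. The last column refers to $\sigma=3412$, for which $I(\sigma)=\{13,14,23,24\}$.}
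\label{fi:six}
\end{figure}

\begin{theorem}\label{th:six}
In the profile of six voters and four candidates in Figure~\ref{fi:six}, the ranking $\pi=1234$ is weakly but not strongly popular.
\end{theorem}

\begin{proof}
The ranking $\sigma=3412$ has two supporters and one opponent, so $\pi$ is not strongly popular.

Suppose that some ranking $\tau$ has at least four supporters. Voter $z$ supports no ranking. By Lemma~\ref{le:two}, $x_2$ and $x_3$ do not both support $\tau$, as they have no common inversion. So the supporters are $x_1,y_1,y_2$ and one of $x_2,x_3$. Each pair of voters named below has exactly one common inversion, and we apply Lemma~\ref{le:two} to it.
\begin{itemize}
\item If $x_2$ supports $\tau$, then the pairs $\{x_1,y_1\}$, $\{x_1,x_2\}$ and $\{x_2,y_1\}$ give $14\in I(\tau)$, $13\notin I(\tau)$ and $34\notin I(\tau)$, respectively.
\item If $x_3$ supports $\tau$, then the pairs $\{x_3,y_2\}$, $\{x_1,y_2\}$ and $\{x_1,x_3\}$ give $13\in I(\tau)$, $12\notin I(\tau)$ and $23\notin I(\tau)$, respectively.
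\end{itemize}
Both conclusions contradict~\eqref{eq:trans}, so $\pi$ is weakly popular.
\end{proof}

This example also shows that acyclicity cannot be dropped from Theorem~\ref{th:acyclic}.

\subsection{Any number of voters}
\label{se:all}

\begin{theorem}\label{th:all}
There is a profile of $n$ voters with a ranking that is weakly but not strongly popular if and only if $n=6$ or $n\ge8$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} excludes all other values. Theorem~\ref{th:six} covers $n=6$, and Lemma~\ref{le:nine} covers $n=9$. It remains to pass from $n$ to $n+2$. Let $\pi$ be weakly popular, and let $\sigma$ have more supporters than opponents. Add one voter with ranking $\pi$ and one with ranking $\sigma$. Every ranking acquires at most one supporter, so $\pi$ stays weakly popular. The ranking $\sigma$ acquires one supporter and one opponent, so $\pi$ is still not strongly popular.
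\end{proof}

\section{Summary and open questions}
\label{se:summary}

We derived the equivalence of weak and strong popularity for at most five voters from two exchanges of candidates, one in the given ranking and one in its challenger. The same argument covers seven voters, and two small profiles show that the equivalence fails for every other number of voters. We leave two questions open.
\begin{enumerate}
\item Our examples have four candidates for even $n$ and five for odd $n$. For which odd $n$ do four candidates suffice?
\item The appendix of~\cite{KCM23} gives a profile of eight voters that has a weakly popular ranking but no strongly popular ranking at all. By Theorem~\ref{th:main}, a smaller profile of this kind would have exactly six voters. Does one exist?
\end{enumerate}

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\section{A separating profile with nine voters}
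\label{app:nine}

Besides~\eqref{eq:trans}, we use the other half of transitivity here: for $a<b<c$,
\begin{equation}\label{eq:trans2}
ab\in I(\tau)\ \text{ and }\ bc\in I(\tau)\ \Longrightarrow\ ac\in I(\tau).
\end{equation}

\begin{figure}[ht]
\centering
\begin{tabular}{cclr}
\toprule
voter $v$ & $\pi_v$ & $I_v$ & $g_v(\sigma)$\\
\midrule
$x_1$ & $13452$ & $23,24,25$ & $0$\\
$x_2$ & $34251$ & $12,13,14,15,23,24$ & $0$\\
$x_3$ & $42513$ & $12,14,15,24,34,35$ & $0$\\
$x_4$ & $25134$ & $12,15,35,45$ & $0$\\
$y_1$ & $51234$ & $15,25,35,45$ & $2$\\
$y_2$ & $13542$ & $23,24,25,45$ & $2$\\
$y_3$ & $15324$ & $23,25,35,45$ & $2$\\
$z_1,z_2$ & $12345$ & none & $-6$\\
\bottomrule
\end{tabular}
\caption{A profile of nine voters. The last column refers to $\sigma=51342$, for which $I(\sigma)=\{15,23,24,25,35,45\}$.}
\label{fi:nine}
\end{figure}

\begin{lemma}\label{le:nine}
In the profile of nine voters in Figure~\ref{fi:nine}, the ranking $\pi=12345$ is weakly but not strongly popular.
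\end{lemma}

\begin{proof}
The ranking $\sigma=51342$ has three supporters and two opponents, so $\pi$ is not strongly popular.

Suppose that $\tau$ has at least five supporters, and let $T=I(\tau)$. Since $z_1$ and $z_2$ support no ranking, at most two of the other seven voters fail to support $\tau$. Hence one of the groups $\{x_1,y_1\}$, $\{x_4,y_2\}$ and $\{x_2,x_3,y_3\}$ consists of supporters. In each case we use Lemma~\ref{le:two} to show that $T\subseteq I(\sigma)$, that is, that $12,13,14,34\notin T$.

\textbf{Case 1}: $x_1$ and $y_1$ support $\tau$. They share only $25$, so $T\subseteq I_{x_1}\cup I_{y_1}=I(\sigma)$.

\textbf{Case 2}: $x_4$ and $y_2$ support $\tau$. They share only $45$, so $T\subseteq I(\sigma)\cup\{12\}$. Suppose that $12\in T$. As $13,14\notin T$, we get $23,24\notin T$ from~\eqref{eq:trans2}. The support of $y_2$ then forces $T=\{12,25,45\}$, which violates~\eqref{eq:trans2} because $15\notin T$. Hence $12\notin T$.

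\textbf{Case 3}: $x_2$, $x_3$ and $y_3$ support $\tau$. Voters $x_2$ and $y_3$ share only $23$, so $23\in T$ and $34\notin T$. Voters $x_3$ and $y_3$ share only $35$, so $13\notin T$. Now $14\notin T$ by~\eqref{eq:trans}, and $12\notin T$ by~\eqref{eq:trans2}.

\smallskip
Since $12,13,14,34\notin T$, condition~\eqref{eq:trans} yields
\[
15\in T\Rightarrow 25,35,45\in T,\qquad 24\in T\Rightarrow 23\in T,\qquad 35\in T\Rightarrow 45\in T.
\]
Voter $x_3$ can share only $15$, $24$ and $35$ with $\tau$. These force $25$, $23$ and $45$ into $T$, respectively, and she shares none of the latter. So $x_3$ does not support $\tau$. One of $x_1$ and $x_4$ also fails to support $\tau$, as they have no common inversion. Therefore $x_2$ and $y_1$ are both supporters, and their only common inversion $15$ lies in $T$. But then $T$ has at most six elements and contains $25,35,45\notin I_{x_2}$. This contradicts the support of $x_2$, so $\pi$ is weakly popular.
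\end{proof}

\end{document}
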